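\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}

\title{Schedules and the Limits of Prioritization: A Counterexample and a Short Proof of the Index Theorem under Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chen and Urgun (2026) asserts that a max-index rule solves every finite-state, discounted, rested bandit whose continuation aggregators are increasing and cash additive. That assertion is false: we give a two-schedule counterexample satisfying all of its hypotheses. We then prove what survives. The Bellman representation and the existence of the index hold in full generality. Index optimality holds when the aggregators are linear. For this case, which is the Gittins--Jones theorem, we give a short proof using one price and one auxiliary function. The restriction is sharp as a condition on aggregators: any nonlinear one, used at a single state of otherwise deterministic schedules, can generate a strict cycle of priorities.
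\end{abstract}

\section{Introduction}

A person has two jobs on her desk and can work on one of them today. The first is routine: it pays well once and is then finished. The second pays a little less today, and she does not know what will follow. It may turn into steady work, or it may bring one large payment and end. She is cautious, and judges a plan by its worst outcome. To decide between the jobs, she might ask of each what permanent wage would just persuade her to leave it alone, and then start on the job with the higher answer.

This procedure is the index rule. \citet{ChenUrgun2026} study it in a model where each job is a contingent schedule and the uncertain future of a schedule is evaluated by an aggregator. Their central result, the Bandit Representation and Index Theorem (their Theorem~2), makes three claims. The allocation problem is described by a Bellman equation. Every schedule has a well-defined index. Advancing a schedule of highest index is optimal. Beyond finite state spaces and a common discount factor, the claims require only that aggregators be increasing and that constants pass through them.

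This paper was undertaken to simplify the proof of that theorem at full strength. This cannot be done, because the third claim is false. With suitable payoffs, the cautious person above satisfies every hypothesis, and the index sends her to the wrong job. We therefore prove the first two claims as stated and the third under an additional assumption.

The assumption is that aggregators are linear, so that the decision maker maximizes expected utility. The conclusion is then the classical theorem of \citet{GittinsJones1974}, and our contribution is the proof. Price time at the highest current index. Consider the plan that runs the leading schedule until its index falls below that price and behaves optimally afterward. Add to the value of this plan a refund for the delay it imposes on the other schedules. The sum is an upper bound on the optimal value, because it is an average of functions that none of the other schedules can improve. At the current state the refund is zero, so the plan is optimal.

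The assumption cannot be relaxed to any larger class of aggregators that includes the deterministic ones. Given any nonlinear aggregator and any discount factor, we construct three schedules that use the aggregator at one state and are otherwise deterministic. Taken in pairs, the first must precede the second, the second the third, and the third the first, or else all three priorities are reversed. No index, however defined, can reproduce such a cycle. A one-sided statement does remain: a schedule of highest index may safely be advanced if its own aggregators are concave and those of its rivals are convex.

The next subsection discusses earlier work. Section~\ref{sec:model} sets out the model. Section~\ref{sec:rep} establishes the Bellman representation and indexability. Section~\ref{sec:counter} gives the counterexample and locates the gap in the original argument. Section~\ref{sec:index} states the index theorem and its converse. Section~\ref{sec:ext} treats concave and convex aggregators, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix. They use no result of Chen and Urgun and no earlier index theorem.

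\subsection{Literature}

The expected-utility index theorem has many proofs; see \citet{FrostigWeiss2016} and \citet{ScullyTerenin2025} for comparisons. \citet{GittinsJones1974} and \citet{VaraiyaWalrandBuyukkoc1985} improve an arbitrary policy by repeated interchanges. \citet{Whittle1980} verifies a formula for the value, obtained by integrating a product of derivatives over retirement rewards. The proofs usually regarded as simplest are those of \citet{Weber1992} and \citet{Tsitsiklis1994}. Weber attaches to each arm a history-dependent prevailing charge, shows that expected charges bound expected rewards under every policy, and then rearranges the charges. Tsitsiklis enlarges the model to semi-Markov arms, proves an interchange result for the best state, and eliminates states by induction. Our argument needs no charge process, rearrangement, integral, enlarged model, or induction on states, and it never manipulates a competing policy. This is the sense in which we offer it as simpler.

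Several of its ingredients are borrowed. Running the leading arm until its index drops is the basic move of the interchange proofs, and our auxiliary function can be read as performing all the interchanges at once. Bounding a joint value by a sum of one-arm values is the idea of \citet{Tsitsiklis1986} and of the relaxation in \citet{Whittle1988}; Chen and Urgun also use such a bound. The comparison lemma is standard \citep{Blackwell1965,Denardo1967}. What we have not found elsewhere is the particular supersolution \eqref{eq:U} and its verification by convexity.

That index policies can fail under ambiguity is not our discovery. The closest work is \citet{CaroGupta2022}, who show that max--min arms are indexable but that the robust index policy need not solve the robust Bellman equation; see also the account in \citet[Section~2.1.2]{CohenTreetanthiploet2022}. That Bellman equation is a special case of the one studied here. \citet{KimLim2016} treat a penalized version, and \citet{Li2019} a Bayesian model with multiple priors. \citet{CohenTreetanthiploet2022} recover an index theorem by relaxing the notion of optimality. Our example checks the failure against the axioms of Chen and Urgun, and our converse extends it to every nonlinear aggregator and every index. The positive results of \citet{DenardoParkRothblum2007} concern exponential utility of total reward, a different criterion from the discounted recursion below. Finally, a convex aggregator acts like an additional control within an arm, so our one-sided result is related to the theory of superprocesses \citep{Whittle1980,Glazebrook1982}.

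\section{A Model of Calendar Allocation}\label{sec:model}

We work with the represented form of the model, which is the form in which Chen and Urgun state their theorem.

\begin{definition}[Aggregator]\label{def:agg}
An aggregator is a map $\rho:\R^n\to\R$ that is weakly increasing, satisfies $\rho(0)=0$, and is cash additive: $\rho(v+c\1)=\rho(v)+c$ for all $v\in\R^n$ and $c\in\R$. It is \emph{linear} if $\rho(v)=p\cdot v$ for a probability vector $p$, and \emph{deterministic} if $p$ is a point mass.
\end{definition}

The condition $\rho(0)=0$ is only a normalization, since a constant can be absorbed into current utility. Fix $\beta\in(0,1)$ and schedules $i=1,\ldots,N$. Schedule $i$ has a finite state space $S_i$. Each $z\in S_i$ carries a utility $u(z)$ and an aggregator $\rho_i^z$ on $\R^{S_i}$. In each period one schedule is advanced and the others keep their states. For a function $f$ on $\mathbf S:=\prod_iS_i$, set
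\[
T_if(x):=u(x_i)+\beta\rho_i^{x_i}\bigl((f(x_{-i},y))_{y\in S_i}\bigr),
\qquad Tf:=\max_iT_if .
\]
We also apply $T_i$ to functions of any group of coordinates that includes the $i$th. The operator $T_i$ is increasing, and $T_i(f+c)=T_if+\beta c$ whenever $c$ does not depend on $x_i$.

A \emph{policy} selects a schedule after each finite history. Its $n$-period value is computed by backward recursion from the terminal value zero, using at each history the utility and aggregator of the selected schedule. Its \emph{value} is the limit as $n\to\infty$. A policy is \emph{optimal} if it has the largest value from every initial state.

\subsection{Shadow prices}

Suppose schedule $i$ can be exchanged at any time for a permanent payment of $\lambda$ per period. The value of this one-schedule problem, the set of states where the exchange is accepted, and the index are defined by
\begin{gather}
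V_i^\lambda=\max\Bigl\{\frac{\lambda}{1-\beta},\,T_iV_i^\lambda\Bigr\},\label{eq:one}\\
D_i(\lambda):=\Bigl\{z\in S_i:V_i^\lambda(z)=\frac{\lambda}{1-\beta}\Bigr\},
\qquad
\Lambda_i(z):=\inf\{\lambda:z\in D_i(\lambda)\}.\notag
\end{gather}
It is convenient to subtract the value of the payment. Put $F_i^\lambda:=V_i^\lambda-\lambda/(1-\beta)$ and $A_i^\lambda:=T_iF_i^\lambda-\lambda$. By cash additivity, \eqref{eq:one} is equivalent to
\begin{equation}\label{eq:excess}
F_i^\lambda=\max\{0,A_i^\lambda\}.
\end{equation}
A \emph{max-index policy} always advances some schedule for which $\Lambda_i(x_i)$ is largest.

\section{Bandit Representation and Indexability}\label{sec:rep}

The first result contains every conclusion of the Bandit Representation and Index Theorem except the optimality of max-index policies. It places no restriction on the aggregators.

\begin{theorem}[Representation and indexability]\label{thm:rep}
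In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The Bellman equation
\begin{equation}\label{eq:bellman}
V=\max_iT_iV
\end{equation}
has a unique solution. Every policy has a value, and a policy that starts at $x$ by advancing $i$ has value at most $T_iV(x)$. A policy that always attains the maximum in \eqref{eq:bellman} has value $V$ and is therefore optimal.
\item Equation \eqref{eq:one} has a unique solution. The map $\lambda\mapsto A_i^\lambda(z)$ is continuous and strictly decreasing, and $\Lambda_i(z)$ is its unique zero. Hence $D_i(\lambda)=\{z:\Lambda_i(z)\le\lambda\}$, and these sets increase with $\lambda$.
\item Suppose the only rival of schedule $i$ pays $\lambda$ forever. Then advancing $i$ at $z$ is strictly better than advancing the rival if $\Lambda_i(z)>\lambda$, and strictly worse if $\Lambda_i(z)<\lambda$.
\end{enumerate}
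\end{theorem}

Part (iii) says that the index correctly ranks any schedule against a constant one. The remaining question is whether two schedules, each ranked against constants, are thereby ranked against each other.

\section{A Counterexample to Index Optimality}\label{sec:counter}

Return to the two jobs of the introduction, and let $\beta=1/2$. Schedule~1 starts at $a$, which pays $14$ and has the aggregator $\rho_1^a(v)=\min\{v_b,v_c\}$. State $b$ is absorbing and pays $16$. State $c$ pays $24$ and leads to an absorbing state $d$ that pays $0$. Schedule~2 starts at $e$, which pays $16$ and leads to an absorbing state $f$ that pays $0$. All aggregators other than $\rho_1^a$ are deterministic.

\begin{proposition}[Failure of the max-index rule]\label{prop:counter}
These schedules arise from preferences satisfying all the hypotheses of Theorem~2 of \citet{ChenUrgun2026}. Their indices are $\Lambda_1(a)=15$ and $\Lambda_2(e)=16$, but
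\[
T_1V(a,e)=30>29=T_2V(a,e).
\]
Hence no max-index policy is optimal.
\end{proposition}

The comparison can be read from the payoff streams:
\[
\begin{array}{l|ll|c}
 & \text{branch }b & \text{branch }c & \text{worst value}\\ \hline
\text{schedule 1 first} & 14,16,16,16,\ldots\ (30) & 14,24,16,0,\ldots\ (30) & 30\\
\text{schedule 2 first} & 16,14,16,16,\ldots\ (31) & 16,14,24,0,\ldots\ (29) & 29
\end{array}
\]
Against a permanent payment of $15$, the worse branch is $b$, so $b$ determines the index. When schedule~2 goes first, the worse branch is $c$, and delay is costly on that branch. The failure needs no ambiguity about the joint law of the two schedules, since schedule~2 is certain. It does not depend on ties either.

The gap in the original proof is in its last step. That proof shows, correctly, that
\[
B^\lambda(x):=\frac{\lambda}{1-\beta}+\sum_iF_i^\lambda(x_i)
\]
is an upper bound on $V$. It also shows that $T_jB^\lambda(x)=B^\lambda(x)$ for a leading schedule $j$ and a price $\lambda$ chosen as a function of $x$. It then concludes that the bound is attained. But equality at one state does not make $B^\lambda$ a fixed point, and changing the price at the next state changes the function. The bound can be slack even without uncertainty. If two schedules each pay $1$ once and $0$ thereafter, the prescribed price is $1$, and $B^1=1/(1-\beta)$ exceeds $V=1+\beta$ at the initial state. So the expected-utility case also needs a different argument.

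\section{Linear Aggregators and the Index}\label{sec:index}

\begin{theorem}[Index optimality]\label{thm:index}
Suppose every aggregator is linear. If schedule $i$ has a maximal index at $x$, then $V(x)=T_iV(x)$. Consequently every max-index policy is optimal, however ties are broken.
\end{theorem}

Here is the idea. Let schedule~1 lead, and normalize its current index to zero. Write a product state as $(z,w)$, where $z$ is the state of schedule~1. Let $G(w)$ be the sum of the excess values $F_j^0$ of the other schedules, and let $\tau$ be the first local time at which the index of schedule~1 is negative. The proof studies
\[
\underbrace{F_1^0(z)+\E_z\bigl[\beta^\tau V(X_\tau,w)\bigr]}_{\text{run schedule 1 until $\tau$, then act optimally}}
\;+\;
\underbrace{\E_z\bigl[1-\beta^\tau\bigr]G(w)}_{\text{refund for the delay}} .
\]
Apart from a nonnegative constant, this function of $w$ is a weighted average of $G$ and of sections of $V$. No rival schedule can improve on any of those functions, so none can improve on their average. Before $\tau$, schedule~1 cannot improve on it either. It is therefore an upper bound on $V$, and at the current state the refund vanishes.

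The averaging step suggests that linearity matters. The next result confirms this.

\begin{theorem}[Nonlinearity generates priority cycles]\label{thm:cycle}
Fix $\beta\in(0,1)$ and an aggregator $\rho$ that is not linear. There are three schedules with given initial states, which use $\rho$ at one state and are deterministic elsewhere, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each of the three two-schedule problems has a unique optimal first move, and these moves form a cycle.
\item In one of these problems, the optimal first move has the strictly smaller index $\Lambda$.
\end{enumerate}
\end{theorem}

By (i), there is no way to assign numbers to the three schedules so that advancing any highest-numbered schedule is optimal in all three problems. Redefining the index therefore cannot repair the theorem. The construction makes the advantage of one schedule over another equal, up to a small perturbation, to
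\[
\beta\bigl[\rho((1-\beta)v+\beta v')-(1-\beta)\rho(v)-\beta\rho(v')\bigr]
\]
for arbitrary vectors $v$ and $v'$. The index treats this quantity as zero, and it is always zero only when $\rho$ is linear. Theorems~\ref{thm:index} and~\ref{thm:cycle} together give the corrected form of the result.

\begin{corollary}[Scope of the index theorem]\label{cor:iff}
Fix $\beta\in(0,1)$ and a class of aggregators containing the deterministic ones. Consider all problems in which each state applies a member of the class to a list of successor states. Max-index policies are optimal in all these problems if and only if every member of the class is linear.
\end{corollary}

The corollary concerns guarantees across problems. A max-index policy may still be optimal in a particular nonlinear problem, as Theorem~\ref{thm:rep}(iii) illustrates.

\section{Extensions and Special Cases}\label{sec:ext}

\subsection{Concave and convex aggregators}

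The proof of Theorem~\ref{thm:index} uses linearity in two separable ways. For the rivals it needs only convexity. For the leader it needs only a tangent plane lying above each aggregator.

\begin{proposition}[One-sided index optimality]\label{prop:onesided}
Suppose schedule $i$ has a maximal index at $x$, all aggregators of schedule $i$ are concave, and all aggregators of the other schedules are convex. Then $V(x)=T_iV(x)$.
\end{proposition}

Neither curvature condition can simply be dropped. In Proposition~\ref{prop:counter}, a linear leader loses to a concave rival. For a convex nonlinear $\rho$, the construction in Theorem~\ref{thm:cycle} gives a convex leader that loses to a linear rival.

\subsection{Variational, max--min, and Choquet preferences}

These three families satisfy Definition~\ref{def:agg}. By Theorem~\ref{thm:rep}, their indices exist and are the correct critical prices against a constant alternative. By Theorem~\ref{thm:cycle}, no nonlinear member of any of the families guarantees an optimal priority rule. Variational and max--min aggregators are concave, so Proposition~\ref{prop:onesided} applies to one such schedule competing with expected-utility schedules. It is optimal to advance that schedule when its index is highest, although it may also deserve priority when its index is not. Our counterexamples lie outside the Pandora domain, and we make no claim about nonlinear Pandora problems.

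\section{Conclusion}\label{sec:conclusion}

Cash additivity gives each schedule a critical price, but it does not make those prices an optimal order of priority. The order is guaranteed under expected utility, where one price and one supersolution prove it. Every nonlinear aggregator admits schedules whose priorities cycle. A behavioral foundation for index policies on this domain therefore needs an axiom strong enough to make continuation values linear, such as the continuation independence that Chen and Urgun impose in their expected-utility special case.

\appendix
\section{Proofs for the Representation and Indexability}\label{app:rep}

\begin{lemma}[Comparison]\label{lem:comp}
Let $E$ be finite. Let $\Phi:\R^E\to\R^E$ be increasing, with $\Phi(f+c)\le\Phi f+\beta c$ for all constants $c\ge0$. Then $\Phi$ has a unique fixed point. Moreover, if $f\le\Phi f$ and $\Phi g\le g$ on a set $C\subseteq E$, and $f\le g$ off $C$, then $f\le g$ on $E$.
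\end{lemma}

\begin{proof}
For any $f,g$, let $m:=\max_E(f-g)^+$. From $f\le g+m$ we get $\Phi f\le\Phi g+\beta m$. By symmetry $\Phi$ is a contraction in the sup norm, which gives the fixed point. Under the further hypotheses, $f-g\le\beta m$ both on and off $C$. Thus $m\le\beta m$, and $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
(i) Lemma~\ref{lem:comp} applies to $T$ and gives $V$. Fix a policy. Each step of its backward recursion contracts sup-norm distances by $\beta$. Its $n$-period and $(n+1)$-period values therefore differ by at most $\beta^n\max|u|$, so they converge. For the same reason, the limit is unchanged if the terminal value $0$ is replaced by $V$. With that terminal value, backward induction and $T_jV\le V$ bound the value from $x$ by $T_iV(x)$, where $i$ is the first move. If every move attains the maximum in \eqref{eq:bellman}, the recursion returns $V$ at every step.

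(ii) Drop the subscript on $F_i^\lambda$ and $A_i^\lambda$. The operator $\Phi f:=(T_if-\lambda)^+$ satisfies Lemma~\ref{lem:comp}, so \eqref{eq:excess}, and hence \eqref{eq:one}, has a unique solution. Let $\delta>0$ and $g:=F^{\lambda+\delta}+\delta/(1-\beta)$. Then
\[
F^{\lambda+\delta}\le\Phi F^{\lambda+\delta},
\qquad
\Phi g=\Bigl(A^{\lambda+\delta}+\frac{\delta}{1-\beta}\Bigr)^+\le g .
\]
Comparing each function with the fixed point $F^\lambda$ gives $F^{\lambda+\delta}\le F^\lambda\le g$. Applying $T_i$ yields
\[
\delta\le A^\lambda-A^{\lambda+\delta}\le\frac{\delta}{1-\beta}.
\]
So $\lambda\mapsto A^\lambda(z)$ is a continuous, strictly decreasing map of $\R$ onto $\R$. By \eqref{eq:excess}, $z\in D_i(\lambda)$ exactly when $A^\lambda(z)\le0$. The assertions follow.

(iii) With continuation $V_i^\lambda$, advancing $i$ yields $\lambda/(1-\beta)+A^\lambda$, and advancing the rival yields $\lambda/(1-\beta)+\beta(A^\lambda)^+$. The larger of the two is $V_i^\lambda$, which thus solves \eqref{eq:bellman}. Their difference has the sign of $A^\lambda(z)$, which is the sign of $\Lambda_i(z)-\lambda$.
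\end{proof}

\section{Proof of the Index Theorem}\label{app:index}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Write product states as $(z,w)$ with $z\in S_1$, and suppose schedule~1 has a maximal index at $x^*=(z^*,w^*)$. Subtracting a constant $\lambda$ from all utilities lowers every index by $\lambda$, and lowers $V$ and every $T_iV$ by $\lambda/(1-\beta)$. So we may assume $\Lambda_1(z^*)=0$. Put
\[
F_j:=F_j^0,\qquad G(w):=\sum_{j\ge2}F_j(w_j)\ge0,\qquad C:=\{z:T_1F_1(z)\ge0\}.
\]
Theorem~\ref{thm:rep}(ii) gives $z^*\in C$ and $G(w^*)=0$. By \eqref{eq:excess}, $F_1=T_1F_1$ on $C$ and $F_1=0$ off $C$. Let $(X_t)$ be the Markov chain whose transition vectors are the aggregators of schedule~1, and let $\tau:=\inf\{t\ge0:X_t\notin C\}$. Define
\begin{equation}\label{eq:U}
U(z,w):=F_1(z)+\E_z\bigl[\beta^\tau V(X_\tau,w)+(1-\beta^\tau)G(w)\bigr],
\end{equation}
where terms containing $\beta^\tau$ are zero when $\tau=\infty$.

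First, consider the leader. If $z\notin C$, then $\tau=0$ and $U=V$. If $z\in C$, condition on $X_1$ in the identity $U-G=F_1+\E_z[\beta^\tau(V(X_\tau,w)-G)]$. This gives $U-G=T_1(U-G)$, that is,
\begin{equation}\label{eq:leader}
U=T_1U+(1-\beta)G\qquad\text{for }z\in C .
\end{equation}

Second, consider a rival $j\ge2$. The functions $h(w)$ with $T_jh\le h$ form a convex set, because $T_j$ is convex. The set is closed under adding nonnegative constants. It contains each $V(y,\cdot)$, by \eqref{eq:bellman}. It contains $G$, because
\[
T_jG=T_jF_j+\beta(G-F_j)\le F_j+(G-F_j)=G .
\]
For fixed $z$, \eqref{eq:U} expresses $U(z,\cdot)$ as the constant $F_1(z)\ge0$ plus a convex combination of $G$ and the functions $V(y,\cdot)$. Hence $T_jU\le U$.

Thus $TU\le U$ where $z\in C$, and $U=V$ elsewhere. Lemma~\ref{lem:comp} gives $V\le U$. Now fix $w=w^*$, so that $G=0$. On $C$ we have $U=T_1U$ and $T_1V\le V$, and off $C$ we have $U=V$. Lemma~\ref{lem:comp}, applied to $T_1$ on $S_1$, gives $U(\cdot,w^*)\le V(\cdot,w^*)$. Therefore
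\[
V(x^*)\le U(x^*)=T_1U(x^*)\le T_1V(x^*)\le V(x^*).
\]
Optimality of every max-index policy now follows from Theorem~\ref{thm:rep}(i).
\end{proof}

\section{Proofs for the Counterexample and the Converse}\label{app:counter}

The hypotheses of Chen and Urgun are their axioms D, R, and R7, together with closure of the continuation domain under translations. We first check that these impose nothing beyond Definition~\ref{def:agg}.

\begin{lemma}[Realization by preferences]\label{lem:real}
Let $S$ be finite, let $\beta\in(0,1)$, and let $(\rho^x)_{x\in S}$ be aggregators on $\R^S$. These data represent preferences over stopped schedules that satisfy D, R, and R7 and have continuation domain $\R^S$.
\end{lemma}

\begin{proof}
Take consequences to be finitely supported lotteries on $\R$, with a topology in which the mean is continuous. Let $u(\ell)$ be the mean of $\ell$, and let the null lottery be the sure prize $0$. A state of any prescribed utility carries the corresponding sure prize.

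A stopped schedule is a finitely branching tree of consequences with no infinite branch, so it has finite depth by K\"onig's lemma. Let $\Gamma_x(\ell,(a^y)_y)$ denote the schedule that gives $\ell$ and then continues with $a^y$ at next state $y$. Give the empty schedule the value $0$, and define by induction on depth
\[
W_x\bigl(\Gamma_x(\ell,(a^y)_y)\bigr):=u(\ell)+\beta\rho^x\bigl((W_y(a^y))_y\bigr).
\]
Rank schedules at $x$ by $W_x$. Each $W_x$ has range $\R$, so the continuation domain is $\R^S$.

Since $\rho^x(c\1)=c$, a deterministic stream has value $\sum_t\beta^tu(\ell_t)$ at every state. This gives D1--D8, the axioms of discounted expected utility. Substitution and monotonicity (R1, R2) hold because $\rho^x$ is an increasing function of continuation values. Weak order and continuity (R3) hold because $\rho^x$ is $1$-Lipschitz in the sup norm. Coordinate independence and double cancellation (R4, R5) follow from the additive form. Solvability (R6) holds because each summand ranges over $\R$.

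Finally, R7 requires that an indifference between two-period streams survive when a common contingent tail $(r_y^z)$ is appended. By cash additivity, the stream $(\ell,m)$ followed by this tail has value
\[
u(\ell)+\beta u(m)+\beta\rho^x\Bigl(\bigl(\beta\rho^y((W_z(r_y^z))_z)\bigr)_y\Bigr).
\]
The last term does not depend on $(\ell,m)$, so R7 holds.
\end{proof}

The next two proofs use the following consequences of \eqref{eq:excess}. An absorbing state paying $t$ has index $t$ and $F^\lambda=(t-\lambda)^+/(1-\beta)$. A state that pays $s\ge t$ and leads deterministically to that absorbing state has index $s$, and has $F^\lambda=s-\lambda$ for $t\le\lambda\le s$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The hypotheses hold by Lemma~\ref{lem:real}. We have $\Lambda_2(e)=16$, $F_1^{15}(b)=2$, and $F_1^{15}(c)=9$. Thus $A_1^{15}(a)=14-15+\frac12\min\{2,9\}=0$, and $\Lambda_1(a)=15$. In the table below, the last two rows are computed from the first.
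\[
\begin{array}{c|cccccccc}
x&(a,e)&(b,e)&(c,e)&(d,e)&(a,f)&(b,f)&(c,f)&(d,f)\\ \hline
V&30&32&32&16&26&32&24&0\\
T_1V&30&32&32&8&26&32&24&0\\
T_2V&29&32&28&16&13&16&12&0
\end{array}
\]
The first row is the maximum of the other two, so it is the unique solution of \eqref{eq:bellman}. Every max-index policy starts at $(a,e)$ with schedule~2, and so has value at most $29$ by Theorem~\ref{thm:rep}(i).
\end{proof}

The example also survives if aggregators are required to be strictly increasing. Mix each aggregator with the uniform average, placing weight $\eta>0$ on the latter. The fixed points are continuous in $\eta$, since the contraction modulus is always $\beta$. Hence the inequalities $A_1^{15.5}(a)<0<A_2^{15.5}(e)$ and $T_1V(a,e)>T_2V(a,e)$ persist for small $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $\rho$ act on $\R^n$. We first find $v,v'\in\R^n$ such that
\[
\Delta:=\rho\bigl((1-\beta)v+\beta v'\bigr)-(1-\beta)\rho(v)-\beta\rho(v')\ne0 .
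\]
Suppose there are none. For any $v,v'$, consider the set of $t\in[0,1]$ such that $\rho((1-t)v+tv')=(1-t)\rho(v)+t\rho(v')$. It is closed and contains $0$ and $1$. With $s<t$ it contains $(1-\beta)s+\beta t$. It therefore has no gaps and equals $[0,1]$. So $\rho$ is affine, and Definition~\ref{def:agg} makes it linear, a contradiction.

Adding a constant to $v$ or to $v'$ does not change $\Delta$. We may thus assume, for every $y$, that
\[
v_y\ge1,\qquad t_y:=\frac{1-\beta}{\beta}\,(v'_y-v_y)\le-1 .
\]
Choose $\varepsilon$ with the sign of $\Delta$ and with $0<|\varepsilon|<\min\{1,\beta|\Delta|/(1-\beta^2)\}$. The schedules are as follows.
\begin{enumerate}
\item Schedule~1 starts at $a$, which pays $r:=-\beta\rho(v)$ and applies $\rho$ to successors $b_1,\ldots,b_n$. State $b_y$ pays $v_y$ and leads to an absorbing state paying $t_y$.
\item Schedule~2 starts at $e$, which pays $\varepsilon$ and leads to an absorbing state $f$ paying $\min_yt_y$.
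\item Schedule~3 pays $\varepsilon/2$ forever.
\end{enumerate}
Since $F_1^0(b_y)=v_y$, we have $A_1^0(a)=r+\beta\rho(v)=0$. The three initial indices are therefore $0$, $\varepsilon$, and $\varepsilon/2$.

Consider the problem with schedules~1 and~2. Once schedule~1 has left $a$, both are deterministic, so Theorem~\ref{thm:index} applies. From $(b_y,e)$ the optimal stream is $v_y,\varepsilon,t_y,t_y,\ldots$, and from $(b_y,f)$ it is $v_y,t_y,t_y,\ldots$. Hence
\[
V(b_y,e)=(1-\beta)v_y+\beta v'_y+\beta\varepsilon,
\qquad
V(b_y,f)=v'_y .
\]
State $f$ pays a negative constant, so Theorem~\ref{thm:rep}(iii) gives $V(a,f)=r+\beta\rho(v')$. It follows that
\begin{align*}
T_1V(a,e)-T_2V(a,e)
&=r+\beta\rho\bigl((1-\beta)v+\beta v'\bigr)+\beta^2\varepsilon-\varepsilon-\beta\bigl(r+\beta\rho(v')\bigr)\\
&=\beta\Delta-(1-\beta^2)\varepsilon ,
\end{align*}
which has the sign of $\Delta$.

If $\Delta>0$, schedule~1 strictly precedes schedule~2, although its index is smaller. By Theorem~\ref{thm:rep}(iii), schedule~2 strictly precedes schedule~3, and schedule~3 strictly precedes schedule~1. If $\Delta<0$, all three priorities are reversed, and so is the order of the indices. This proves (i) and (ii).
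\end{proof}

\section{Proof for Extensions and Special Cases}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
Take $i=1$ and $x=x^*$, and use the normalization and notation of Appendix~\ref{app:index}. Let $v^*:=V(\cdot,w^*)$. For each $z\in S_1$, choose a supergradient $p_z$ of the concave function $\rho_1^z$ at $v^*$. Monotonicity gives $p_z\ge0$, and cash additivity gives $p_z\cdot\1=1$. Define
\[
\widehat Tf(z,w):=u(z)+\beta\bigl[\rho_1^z(v^*)+p_z\cdot(f(\cdot,w)-v^*)\bigr].
\]
This is the operator of a schedule with linear aggregators and modified utilities. It satisfies $\widehat Tf\ge T_1f$ for all $f$, and $\widehat TV=T_1V$ at $w=w^*$.

Let $\widehat F$ solve $\widehat F=(\widehat T\widehat F)^+$, and put $\widehat C:=\{z:\widehat T\widehat F(z)\ge0\}$. Since $F_1\le(\widehat TF_1)^+$, Lemma~\ref{lem:comp} gives $F_1\le\widehat F$. Hence $\widehat T\widehat F(z^*)\ge T_1F_1(z^*)=0$, so $z^*\in\widehat C$.

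Define $U$ by \eqref{eq:U}, using $\widehat F$, $\widehat C$, and the kernel $(p_z)$, but keeping the original $V$ and $G$. Then $U=V$ off $\widehat C$. On $\widehat C$, the computation of \eqref{eq:leader} gives $U=\widehat TU+(1-\beta)G\ge T_1U$. The inequality $T_jU\le U$ for $j\ge2$ used only convexity of $T_j$, so it still holds. Lemma~\ref{lem:comp} gives $V\le U$.

At $w=w^*$ we have $U=\widehat TU$ on $\widehat C$, and $\widehat TV=T_1V\le V$. Lemma~\ref{lem:comp}, applied to $\widehat T$ on $S_1$, gives $U(\cdot,w^*)\le V(\cdot,w^*)$. Therefore
\[
V(x^*)\le U(x^*)=\widehat TU(x^*)\le\widehat TV(x^*)=T_1V(x^*)\le V(x^*).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blackwell(1965)]{Blackwell1965}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36:226--235, 1965.

\bibitem[Caro and Das Gupta(2022)]{CaroGupta2022}
F.~Caro and A.~Das Gupta. Robust control of the multi-armed bandit problem. \emph{Annals of Operations Research}, 317:461--480, 2022.

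\bibitem[Chen and Urgun(2026)]{ChenUrgun2026}
J.~Y. Chen and C.~Urgun. Schedules and prioritization: A behavioral foundation for multi-armed bandits and stopping problems. arXiv:2606.12044, June 2026.

\bibitem[Cohen and Treetanthiploet(2022)]{CohenTreetanthiploet2022}
S.~N. Cohen and T.~Treetanthiploet. Gittins' theorem under uncertainty. \emph{Electronic Journal of Probability}, 27(17):1--48, 2022. arXiv:1907.05689.

\bibitem[Denardo(1967)]{Denardo1967}
E.~V. Denardo. Contraction mappings in the theory underlying dynamic programming. \emph{SIAM Review}, 9:165--177, 1967.

\bibitem[Denardo et~al.(2007)]{DenardoParkRothblum2007}
E.~V. Denardo, H.~Park, and U.~G. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. \emph{Mathematics of Operations Research}, 32:374--394, 2007.

\bibitem[Frostig and Weiss(2016)]{FrostigWeiss2016}
E.~Frostig and G.~Weiss. Four proofs of Gittins' multiarmed bandit theorem. \emph{Annals of Operations Research}, 241:127--165, 2016.

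\bibitem[Gittins and Jones(1974)]{GittinsJones1974}
J.~C. Gittins and D.~M. Jones. A dynamic allocation index for the sequential design of experiments. In \emph{Progress in Statistics}, pages 241--266. North-Holland, 1974.

\bibitem[Glazebrook(1982)]{Glazebrook1982}
K.~D. Glazebrook. On a sufficient condition for superprocesses due to Whittle. \emph{Journal of Applied Probability}, 19:99--110, 1982.

\bibitem[Kim and Lim(2016)]{KimLim2016}
M.~J. Kim and A.~E.~B. Lim. Robust multiarmed bandit problems. \emph{Management Science}, 62:264--285, 2016.

\bibitem[Li(2019)]{Li2019}
J.~Li. The $K$-armed bandit problem with multiple priors. \emph{Journal of Mathematical Economics}, 80:22--38, 2019.

\bibitem[Scully and Terenin(2025)]{ScullyTerenin2025}
Z.~Scully and A.~Terenin. The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872, 2025.

\bibitem[Tsitsiklis(1986)]{Tsitsiklis1986}
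J.~N. Tsitsiklis. A lemma on the multiarmed bandit problem. \emph{IEEE Transactions on Automatic Control}, 31:576--577, 1986.

\bibitem[Tsitsiklis(1994)]{Tsitsiklis1994}
J.~N. Tsitsiklis. A short proof of the Gittins index theorem. \emph{Annals of Applied Probability}, 4:194--199, 1994.

\bibitem[Varaiya et~al.(1985)]{VaraiyaWalrandBuyukkoc1985}
P.~Varaiya, J.~Walrand, and C.~Buyukkoc. Extensions of the multiarmed bandit problem: The discounted case. \emph{IEEE Transactions on Automatic Control}, 30:426--439, 1985.

\bibitem[Weber(1992)]{Weber1992}
R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2:1024--1033, 1992.

\bibitem[Whittle(1980)]{Whittle1980}
P.~Whittle. Multi-armed bandits and the Gittins index. \emph{Journal of the Royal Statistical Society, Series B}, 42:143--149, 1980.

\bibitem[Whittle(1988)]{Whittle1988}
P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.

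\end{thebibliography}

\end{document}
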